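# How Many Contexts Make Dynamic Pricing Hard at Every Horizon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual dynamic pricing with unknown $m$-smooth noise, a single context already forces the minimax regret exponent $(m+1)/(2m+1)$. The known lower bounds, including the bump tower of Gong, You and Zhang (2024), either change the market with the horizon or hold only along a sparse sequence of horizons. We ask how much regret one fixed market can force at *every* large horizon. The answer depends on the number $K$ of contexts. The exact almost-sure exponent is $\kappa/(\kappa+m)$, where $\kappa=\max_{0\le\theta\le1}\theta(m+1-\theta^K)$. It equals $1/2$ for $K\le m$, increases strictly afterwards, and reaches the minimax exponent only with infinitely many contexts. The lower bound interleaves $K$ bump towers inside one noise distribution. The upper bound combines a randomly thinned price search with a scheduling inequality, which shows that no market can do better than this interleaving. We also determine the exact trade-off with worst-case regret, and we extend the upper bound to general valuation classes with a regression oracle.

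## 1 Introduction

A seller observes a customer's context, posts a price, and learns whether the customer buys. The valuation is an unknown function of the context plus noise from an unknown distribution. Gong, You and Zhang (2024) obtain regret $\tilde O(T^{2/3})$ for Lipschitz noise and general valuation classes. For $m$-times differentiable noise, they rule out every exponent below

$$\beta_m=\frac{m+1}{2m+1}.$$

Their lower bound uses no contexts. This suggests that, once the valuation function is easy to estimate, contexts have no effect on the exponent.

That lower bound comes from a *bump tower*, a sum of nested bumps of widths $3^{-k!}$. Level $k$ produces large regret at a horizon whose logarithm has order $k!$. The argument says little about the long stretches between these horizons. A seller, however, stays in one market and passes through all horizons. Can a fixed market be hard all the time, and does it need contexts to be so?

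Contexts turn out to be essential. Different customer segments have their best prices in different parts of the common noise distribution, so they can take turns being hard. A segment that has just been hard needs time before it can be hard again. The number of segments therefore limits how much regret can be sustained.

### 1.1 Contributions

For real $\nu>0$ and an integer $K\ge1$, define

$$
\kappa(\nu,K)=\max_{0\le\theta\le1}\theta(\nu+1-\theta^K)=
\begin{cases}\nu,&K\le\nu,\\[2pt] K\left(\dfrac{\nu+1}{K+1}\right)^{1+1/K},&K>\nu.\end{cases}
$$

Set

$$\gamma_{m,K}=\frac{\kappa(m,K)}{\kappa(m,K)+m},\qquad \gamma_{m,\infty}=\beta_m .$$

**The exact exponent for $K$ contexts.** Against any policy, some fixed market with $K$ contexts forces regret $T^{\gamma_{m,K}-o(1)}$ at all large horizons, almost surely (Theorem 2). Conversely, one policy has regret at most $T^{\gamma_{m,K}+o(1)}$ infinitely often, almost surely, on every such market (Theorem 1). Thus regret can stay polynomially above $\sqrt T$ exactly when the number of contexts exceeds the order of smoothness.

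*Table 1. The exponent $\gamma_{m,K}$. The minimax exponent equals the last column for every $K$.*

| | $K=1$ | $2$ | $3$ | $5$ | $10$ | $100$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $m=1$ | $1/2$ | $0.521$ | $0.543$ | $0.572$ | $0.605$ | $0.656$ | $2/3$ |
| $m=2$ | $1/2$ | $1/2$ | $0.505$ | $0.521$ | $0.545$ | $0.589$ | $3/5$ |

**A market that is minimax-hard at all horizons.** With countably many contexts, a linear model with two features forces $T^{\beta_m-o(1)}$ at every large horizon. No finite number of contexts can do this, even in expectation.

**The exact trade-off with worst-case regret.** Among policies with worst-case regret $T^{b+o(1)}$, the best exponent of the above kind is $\max\{\gamma_{m,K},\frac{m+1}{m}(1-b)\}$ (Corollary 1).

**General valuation models.** Given a regression oracle, the upper bound holds with $K$ equal to the number of distinct mean valuations, however many contexts there are. One policy attains it for all $m$ and $K$ simultaneously (Corollary 2).

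### 1.2 Related Work

**Dynamic pricing.** The exponent $2/3$ goes back to Kleinberg and Leighton (2003), and $\beta_m$ to Wang, Chen and Simchi-Levi (2021). Contextual upper bounds with exponent $2/3$ are due to Gong, You and Zhang (2024) and Tullii et al. (2024) for Lipschitz noise, and to Xu and Wang (2026) for discontinuous noise. Gong et al. (2026) attain $\beta_m$ for linear valuations without shape constraints. These minimax exponents do not distinguish between the columns of Table 1.

**Lower bounds on a fixed instance.** Nested bumps were introduced by Kleinberg (2004). They were adapted to pricing by Xu and Wang (2022), Luo, Sun and Liu (2022), and Gong, You and Zhang (2024), whose tower is our building block. Kleinberg, Slivkins and Upfal (2019) develop fixed-instance bounds in metric spaces. Dai, Lin and Slivkins (2026) prove almost-sure bounds for pricing with menus. These arguments give large regret *infinitely often*. To our knowledge, the effect of contexts on regret at *all* large horizons has not been studied.

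**Techniques.** Our search refines near-optimal cells as in Kleinberg, Slivkins and Upfal (2019). Inside a cell it uses local polynomial optimism, following Wang, Chen and Simchi-Levi (2021). Following a bounded random population down a tree is related to Aldous and Vazirani (1994), and our ranks are a form of min-wise sampling (Broder, 1997).

Geometric round-robin schedules are familiar from contract scheduling (Bernstein, Finkelstein and Zilberstein, 2003). The last step of Lemma 3 is a ratio argument of the kind used for delay difference equations (Erbe and Zhang, 1989). Theorem 3 adapts the hidden-bump argument for the cost of adaptation (Locatelli and Carpentier, 2018; Hadiji, 2019).

### 1.3 Notation and organization

We write $|A|$ for the length of a union of intervals or the size of a finite set, and $\|z\|_V=\sqrt{z^\top Vz}$. Section 2 gives the model, Section 3 the policy, and Section 4 the bounds. Section 5 contains extensions. Complete proofs are in the Appendix.

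## 2 Problem Formulation

We use the model of Gong, You and Zhang (2024), with prices in $[0,1]$. Contexts $x_t$ are i.i.d., and customer $t$ has valuation $v_t=v^*(x_t)+\epsilon_t\in[0,1]$. The noises are i.i.d. with mean zero and distribution function $F$, independently of the contexts. Both $v^*$ and $F$ are unknown.

After seeing $x_t$, the seller posts $p_t$ and observes $y_t=\mathbb I\{v_t\ge p_t\}$. With $\mathsf{Rev}_t(p)=p\,\mathbb P(v_t\ge p\mid x_t)$, the regret is

$$\mathrm{Reg}(T)=\sum_{t\le T}\Big(\max_p\mathsf{Rev}_t(p)-\mathsf{Rev}_t(p_t)\Big).$$

A *market* consists of the context law, $v^*$ and $F$. A policy may randomize and runs forever.

**Assumption 1 (Smoothness).** For an integer $m\ge1$, the functions $F,F',\dots,F^{(m-1)}$ are $L$-Lipschitz on $\mathbb R$.

**Assumption 2 (Segments).** The context takes at most $K$ values, called segments. The case $K=\infty$ means countably many.

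Let $\mathcal M(m,K,L)$ be the class of these markets, and let $\mathcal M(m,K)=\bigcup_L\mathcal M(m,K,L)$. Unless stated otherwise, $K$ is finite.

The *persistent exponent* of a policy on a market is the random variable

$$\underline e=\liminf_{T\to\infty}\frac{\ln(1+\mathrm{Reg}(T))}{\ln T}.$$

A policy has *worst-case exponent $b$* on $\mathcal M(m,K)$ if, for every $L$,

$$\sup_{\mathcal M(m,K,L)}\mathbb E\,\mathrm{Reg}(T)\le T^{b+o(1)}.$$

## 3 The Algorithm

The policy has a parameter $a\in[1/2,1)$ and does not know $L$. In an episode of length $\ell=2^n$, it spends about $\ell^a$ regret searching for each segment's best price. When there are too many promising prices for this budget, it follows a random subset.

### 3.1 Probing a Cell

Put $\Delta_r=2^{-mr}$ and $\lambda=2^{\lceil\sqrt n\rceil}$. The factor $\lambda$ is $\ell^{o(1)}$ and eventually exceeds every power of $n$. A *cell of depth $r$* is a closed dyadic interval $I=[p_0,p_0+2^{-r}]\subset[0,1]$.

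A *probe of $I$ at level $j\le r$* serves $\Delta_j^{-2}$ customers of one segment. It uses the features

$$\psi(p)=\big((2^r(p-p_0))^d\big)_{d=0}^{m-1}.$$

Write $\psi_s=\psi(p_s)$. Using only the rounds of the current probe, set

$$V_t=\mathrm{Id}+\sum_{s<t}\psi_s\psi_s^\top,\qquad \hat w_t=V_t^{-1}\sum_{s<t}p_sy_s\psi_s .$$

The probe posts a maximizer over $I$ of $\hat w_t^\top\psi(p)+n\|\psi(p)\|_{V_t^{-1}}$. At the end it returns its average realized revenue $\hat g(I)$.

### 3.2 Thinned Search

**Algorithm 1 (one segment, one episode).** Draw independent uniform points $U_1,U_2,\dots$ in $[0,1]$. The *rank* of a cell is the index of the first point that lies in it. Start from $\mathcal C_0=\{[0,1]\}$. For $r=0,1,\dots$, until the episode ends:

1. **Race.** For $j=0,\dots,r$, probe every remaining cell of $\mathcal C_r$ at level $j$. Then discard the cells whose estimate is more than $3\lambda\Delta_j$ below the largest estimate at that level.
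2. **Thin.** Keep the $W_r=\lceil(8\lambda)^{m+1}\ell^a\Delta_r\rceil$ survivors of smallest rank, or all of them if there are fewer.
3. **Split.** Let $\mathcal C_{r+1}$ consist of both halves of every kept cell.

The same points determine the ranks at all depths. One early point with nearly optimal revenue can therefore protect its whole chain of cells.

### 3.3 Random Episodes

**Algorithm 2.** For $k=1,2,\dots$, draw $n_k$ independently and uniformly from the integers in $[2^k,2^{k+3}]$. Episode $k$ lasts $\ell_k=2^{n_k}$ rounds and runs a fresh copy of Algorithm 1 for each segment.

The lengths are random because the seller does not know which horizons are easy for all segments at once.

## 4 Regret Analysis

### 4.1 Upper Bounds

Fix a segment with revenue function $g$ and optimal revenue $g^*$. For a cell $I$ or a collection of cells $\mathcal C$, let $g(I)$ and $g(\mathcal C)$ be the largest revenue available in it. Below, $\ell_0$ depends only on $m$ and $L$.

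**Lemma 1.** Let $\ell\ge\ell_0$. With probability at least $1-2\ell^{-3}$, every race started in the episode has the following properties, where $r$ is its depth.

- (a) No cell with $g(I)\ge g(\mathcal C_r)-\Delta_r$ is discarded.
- (b) If the race is completed, every survivor has $g(I)\ge g(\mathcal C_r)-5\lambda\Delta_r$.
- (c) The sum of $g(\mathcal C_r)-g(p_t)$ over its rounds is at most $12\cdot2^m\lambda|\mathcal C_r|/\Delta_r$.

#### 4.1.1 The Cost of Reaching a Depth

Let $A_r$ be the union of the depth-$r$ cells with $g(I)\ge g^*-\Delta_r$. These sets are nonempty and decreasing. Hence $M(r)=-\log_2|A_r|$ is nondecreasing and lies in $[0,r]$. Define

$$D(S)=\max_{0\le r\le S}\big\{mr+\min(r,M(S))-M(r)\big\}.$$

Then $mS\le D(S)\le(m+1)S$.

To interpret $D(S)$, note that examining one cell at depth $r$ costs about $2^{mr}$ regret. To meet $A_S$, it suffices to examine either all $2^r|A_r|$ cells of $A_r$, or about $|A_r|/|A_S|$ random ones. The quantity $2^{D(S)}$ is the cheaper of these two costs at the most expensive depth.

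**Lemma 2.** Let $\ell=2^n\ge\ell_0$, and fix an integer $S\ge0$ with $D(S)\le an$. With probability at least $1-\ell^{-2}$, for every $t\le\ell$, the regret of Algorithm 1 on its first $t$ customers is at most

$$\lambda^{m+3}\big(\min\{\ell^a,t^{\beta_m}\}+t\Delta_S\big).$$

#### 4.1.2 Depths That Are Cheap for All Segments

A segment can be expensive at depth $S$ only if its near-optimal set shrinks sharply before $S$. That loss of measure is permanent, and $M(r)\le r$ limits the total loss. The next lemma gives the exact consequence for $K$ segments.

**Lemma 3 (Scheduling inequality).** For $\nu>0$ and nondecreasing functions $M_1,\dots,M_K:\{0,1,\dots\}\to[0,\infty)$,

$$\liminf_{S\to\infty}\frac1S\max_{i\le K}\ \max_{0\le r\le S}\big\{\nu r+\min(r,M_i(S))-M_i(r)\big\}\le\kappa(\nu,K).$$

#### 4.1.3 Regret Upper Bound

Write $\kappa=\kappa(m,K)$. By Lemma 3, there are infinitely many $S$ at which all segments reach accuracy $2^{-mS}$ at cost about $2^{\kappa S}$. This gives regret about $2^{\kappa S}$ at the horizon $2^{(\kappa+m)S}$.

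**Theorem 1.** Let $a\in[\gamma_{m,K},\beta_m]$. Algorithm 2 satisfies $\underline e\le a$ almost surely on every market in $\mathcal M(m,K)$. It also has worst-case exponent $1-\frac{m}{m+1}a$ on this class.

**Remark 1.** For $m=1$, a probe can simply post the left endpoint $p_0$, since monotonicity of demand gives $g(I)\le g(p_0)+|I|$. With this choice, Theorem 1 holds for arbitrary $F$, including distributions with atoms.

### 4.2 Lower Bounds

**Theorem 2.** Let $m\ge1$ and $K\in\{1,2,\dots,\infty\}$, and fix any positive segment probabilities. There is a probability distribution on $\mathcal M(m,K,L)$, for some $L$, such that every policy satisfies

$$\underline e\ge\gamma_{m,K}\quad\text{almost surely}$$

on almost every market drawn from it. In all these markets, $v^*$ is linear in two features.

Theorems 1 and 2 match for every finite $K$. For $K=\infty$, Theorem 2 matches the upper bounds for linear valuations of Gong, You and Zhang (2024) when $m=1$, and of Gong et al. (2026) in general.

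For fixed $m$, the difference $\beta_m-\gamma_{m,K}$ has order $(\ln K)/K$. Staying within $\zeta$ of the minimax exponent at all horizons therefore takes order $\zeta^{-1}\ln(1/\zeta)$ contexts.

#### 4.2.1 Sketch of Construction

We choose a noise distribution whose virtual valuation is a smooth staircase with $K$ steps. Step $i$ gives segment $i$ an interval of optimal prices, and the corresponding part of the noise distribution is costly for every other segment to explore. We place an independent random bump tower on each step.

The levels have widths $2^{-s_j}$, with $s_j/s_{j+1}\to\theta$, and are dealt to the towers in rotation. Level $j$ has height about $2^{-ms_j}$. It hides among about $2^{s_j-s_{j-K}}$ positions on top of level $j-K$. Either missing it or searching for it is costly, so up to lower-order factors,

$$\mathrm{Reg}(T)\gtrsim\min\big\{T2^{-ms_j},\ 2^{(m+1)s_j-s_{j-K}}\big\}.$$

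The last exponent is about $\theta(m+1-\theta^K)s_{j+1}$. Maximizing over $\theta$ gives $\kappa(m,K)$.

## 5 Discussions

### 5.1 The Trade-off with Worst-Case Regret

Thinning can discard the best price. A policy with a good worst-case guarantee cannot take this risk, even in a market where nothing is hidden.

**Theorem 3.** There is a one-segment market with infinitely differentiable $F$ such that the following holds for all $m\ge1$ and $b<1$. Every policy with worst-case exponent $b$ on $\mathcal M(m,1)$ satisfies $\underline e\ge\frac{m+1}{m}(1-b)$ almost surely on this market.

Theorems 1–3 together give the whole frontier.

**Corollary 1.** Let $b\in[\beta_m,1)$. There is a policy with worst-case exponent $b$ on $\mathcal M(m,K)$ and with $\underline e\le a$ almost surely on every market of this class if and only if

$$a\ge\max\Big\{\gamma_{m,K},\ \frac{m+1}{m}(1-b)\Big\}.$$

### 5.2 General Valuation Models

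We now allow any context space. Let $v^*$ belong to a class $\mathcal V$ with the general offline regression oracle of Gong, You and Zhang (2024). From $N$ rounds of uniformly random prices, this oracle returns $\hat v$ such that, for some $\alpha>0$,

$$\|\hat v-v^*\|_\infty\le\sqrt{\rho_{\mathcal V}(\delta)/N^\alpha}\quad\text{with probability at least }1-\delta .$$

**Corollary 2.** There is one policy, which uses the oracle but none of $m,K,L,\alpha,\rho_{\mathcal V}$, with the following property. Whenever Assumption 1 holds and $v^*(x)$ takes at most $K$ values, $\underline e\le\gamma_{m,K}$ almost surely.

### 5.3 Expected Regret

The good horizons in Theorem 1 are random. For expected regret they must be deterministic. Let $\bar\gamma_{m,K}$ be the least $a\in[1/2,1)$ with

$$\frac{a^2m}{1-a}\ge\kappa\big((1-a)m,K\big).$$

**Corollary 3.** For every finite $K$,

$$\gamma_{m,K}\le\inf_{\text{policies}}\ \sup_{\mathcal M(m,K)}\ \liminf_{T\to\infty}\frac{\ln(1+\mathbb E\,\mathrm{Reg}(T))}{\ln T}\le\bar\gamma_{m,K}<\beta_m .$$

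Both bounds equal $1/2$ when $2K\le m$. We do not determine the exact exponent for expected regret in the other cases.

## 6 Conclusion

The number of customer segments has no effect on the minimax exponent, but it determines how much regret a fixed market can sustain. That exponent is $\gamma_{m,K}$, and geometrically interleaved bump towers are extremal. The results are asymptotic, and the policy is designed to attain the exponent, without attention to constants. The main remaining question is the gap in Corollary 3.

# Appendix

## A Proofs for Upper Bounds in Section 4.1

### A.1 Proof of Lemma 1

Constants $C$ depend only on $m$ and $L$. If a probe is cut off, imagine completing it with fresh customers. This only adds nonnegative regret terms. At most $\ell$ probes start. Each has length $N=\Delta_j^{-2}\le4^m\ell$, because a probe at level $j\ge1$ follows a completed one at level $j-1$.

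We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1 and Lemma 11). For predictable $\psi_s$ and conditionally $\sigma$-sub-Gaussian $\xi_s$, with probability at least $1-\delta$,

$$\Big\|\sum_{s<t}\xi_s\psi_s\Big\|_{V_t^{-1}}^2\le\sigma^2\ln\frac{\det V_t}{\delta^2}\quad\text{for all }t.$$

Moreover, $\sum_{t\le N}\min\{1,\|\psi_t\|^2_{V_t^{-1}}\}\le2\ln\det V_{N+1}$. In our setting, $\det V_t\le(1+N)^m$.

**One probe.** By Taylor's theorem, $g=w^\top\psi+e$ on $I$, where $\|w\|_2\le C$ and $|e|\le C\Delta_r\le C/\sqrt N$. Take $\xi_s=p_sy_s-g(p_s)$, $\sigma=1/2$ and $\delta=\ell^{-4}$. For $\ell\ge\ell_0$,

$$\|\hat w_t-w\|_{V_t}\le\|w\|_2+\Big\|\sum_{s<t}\xi_s\psi_s\Big\|_{V_t^{-1}}+\Big(\sum_{s<t}e(p_s)^2\Big)^{1/2}\le C\sqrt n\le n .$$

Optimism gives

$$g(I)-g(p_t)\le2n\min\{1,\|\psi_t\|_{V_t^{-1}}\}+2C/\sqrt N.$$

By Cauchy–Schwarz, these terms sum to at most $Cn^{3/2}\sqrt N$. Azuma's inequality gives $|\sum_s\xi_s|\le C\sqrt{nN}$ with probability at least $1-\ell^{-4}$. Hence, with probability at least $1-2\ell^{-3}$, every probe satisfies

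$$\sum_t\big(g(I)-g(p_t)\big)\le\lambda/\Delta_j,\qquad|\hat g(I)-g(I)|\le\lambda\Delta_j .$$

**One race.** At level $j$, no estimate exceeds $g(\mathcal C_r)+\lambda\Delta_j$. A cell as in (a) has estimate at least $g(\mathcal C_r)-2\lambda\Delta_j$, so it stays. This proves (a).

In particular, the best cell stays. Every cell that passes level $j$ therefore has $g(I)\ge g(\mathcal C_r)-5\lambda\Delta_j$, which proves (b).

Relative to $g(\mathcal C_r)$, a probe at level $j\ge1$ costs at most

$$5\lambda\Delta_{j-1}\Delta_j^{-2}+\lambda/\Delta_j\le6\cdot2^m\lambda/\Delta_j .$$

The same bound is trivial for $j=0$. Summing over levels and cells proves (c). ∎

### A.2 Proof of Lemma 2

We have $S\le D(S)\le n$. Put $N^*=\lceil\lambda/|A_S|\rceil$. With probability at least $1-e^{-\lambda}$, some point $U$ among $U_1,\dots,U_{N^*}$ lies in $A_S$.

For $r\le S$, the number of these points in $A_r$ is binomial, with mean between $\lambda$ and $2\lambda|A_r|/|A_S|$. By Chernoff's bound, it is at most $4\lambda|A_r|/|A_S|$ except with probability $e^{-\lambda/3}$.

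For $\ell\ge\ell_0$, these events and the event of Lemma 1 hold together with probability at least $1-\ell^{-2}$. We work on their intersection. Almost surely, no sampled point is dyadic.

**The cell containing $U$ reaches depth $S$.** Let $I_r$ be the depth-$r$ cell containing $U$. For $r\le S$ we have $g(I_r)\ge g^*-\Delta_S$. Suppose that $I_r\in\mathcal C_r$, that $r<S$, and that race $r$ is completed. By Lemma 1(a), $I_r$ survives. By Lemma 1(b), every survivor has $g(I)\ge g^*-6\lambda\Delta_r$.

Let $r'=\max\{0,r-\log_2(8\lambda)\}$. Either $r'=0$ or $\Delta_{r'}\ge6\lambda\Delta_r$. In both cases every survivor lies in $A_{r'}$. The number of survivors of rank at most $N^*$ is therefore at most

$$\min\Big\{2^r|A_{r'}|,\ \frac{4\lambda|A_{r'}|}{|A_S|}\Big\}\le8\lambda\,2^{\min(r',M(S))-M(r')}\le8\lambda\,\ell^a\Delta_{r'}\le W_r .$$

All of them are kept, including $I_r$. Thus $I_{r+1}\in\mathcal C_{r+1}$.

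By induction, $g(\mathcal C_r)\ge g^*-\Delta_S$ at every depth $r\le S$ that is reached. Beyond $S$, Lemma 1(b) gives $g(\mathcal C_{r+1})\ge g(\mathcal C_r)-5\lambda\Delta_r$, because both halves of a kept cell enter the next race. So $g(\mathcal C_r)\ge g^*-11\lambda\Delta_S$ at every depth.

**Summing the regret.** By Lemma 1(c), the regret on the first $t$ customers is at most

$$11\lambda t\Delta_S+12\cdot2^m\lambda\sum_{r\text{ started}}|\mathcal C_r|/\Delta_r .$$

If depth $r\ge1$ has started, then $|\mathcal C_r|/2$ cells have completed a probe of length $\Delta_{r-1}^{-2}$. Hence $|\mathcal C_r|\le2t\Delta_{r-1}^2$ and $1/\Delta_{r-1}\le\sqrt\ell\le\ell^a$. In particular, at most $n+2$ depths start.

From $|\mathcal C_r|\le2W_{r-1}$ we get $|\mathcal C_r|/\Delta_r\le C\lambda^{m+1}\ell^a$. From $|\mathcal C_r|\le2^r$ we also get

$$|\mathcal C_r|/\Delta_r\le\min\{2^{(m+1)r},\ Ct\,2^{-mr}\}\le Ct^{\beta_m}.$$

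Depth $0$ contributes $1$ to the sum. Since $C(n+2)\le\lambda$ for $\ell\ge\ell_0$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Write $\kappa=\kappa(\nu,K)$, so $\kappa\ge\nu$. Suppose the claim fails. Then there is $c>\kappa$ such that every large $S$ admits an index $i$ and a depth $r\le S$ with

$$\min(r,M_i(S))-M_i(r)\ge cS-\nu r .$$

This forces $cS/(\nu+1)\le r<S$. Start from a large enough $S$ and repeatedly replace $S$ by $r$. For any $N$, this produces integers $1\le S_0<\dots<S_N$ and indices $i_0,\dots,i_{N-1}$ such that

$$d_j:=cS_{j+1}-\nu S_j\ \le\ \min\big(S_j,M_{i_j}(S_{j+1})\big)-M_{i_j}(S_j).\tag{1}$$

By (1), each $d_l$ is at most the increment of $M_{i_l}$ over $[S_l,S_{l+1}]$. These intervals do not overlap, so

$$\sum_{l\le j:\ i_l=i_j}d_l\le M_{i_j}(S_j)+d_j\le S_j,\tag{2}$$

where the last step uses (1) again.

Fix $j$ with $K\le j<N$. Apply (2) at the last occurrence of each index among $i_0,\dots,i_j$. There are at most $K$ such occurrences, and they are distinct. Therefore

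$$\sum_{l\le j}d_l\le S_j+S_{j-1}+\dots+S_{j-K+1}.$$

With $P_j=S_0+\dots+S_j$, this reads

$$c(P_{j+1}-S_0)\le(\nu+1)P_j-P_{j-K}.$$

Fix $c'\in(\kappa,c)$ and put $\theta_j=P_j/P_{j+1}\in(0,1)$. Since $S_0\le P_{j+1}/(j+2)$, there is $j_0\ge K$, independent of $N$, such that

$$c'\le\theta_j\,(\nu+1-\theta_{j-1}\cdots\theta_{j-K})\qquad(j_0\le j<N).$$

This gives $\theta_j\ge c'/(\nu+1)$. Also, if $z=\min\{\theta_{j-1},\dots,\theta_{j-K}\}$, the bracket is at most $\nu+1-z^K\le\kappa/z$. Hence $\theta_j\ge(c'/\kappa)z$. By induction on $q$,

$$\theta_j\ge\frac{c'}{\nu+1}\Big(\frac{c'}{\kappa}\Big)^q\qquad(j_0+qK\le j<N).$$

For large $q$ and $N$, this contradicts $\theta_j<1$. ∎

### A.4 Proof of Theorem 1

**Persistent exponent.** Write $\kappa=\kappa(m,K)$ and $\gamma=\gamma_{m,K}$, and fix $\eta\in(0,1/2]$. Let $D_i$ be the function $D$ of segment $i$. Lemma 3 gives infinitely many $S$ with $\max_iD_i(S)\le(1+\eta)\kappa S$.

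For such an $S$, put $y=(\kappa+m)S$ and choose $k$ with $2^{k+1}\le y<2^{k+2}$. Consider the event

$$E_S=\big\{(1+\eta)y\le n_k\le(1+2\eta)y,\quad n_{k-1}\le2^k,\quad n_{k-2}\le2^k\big\}.$$

For large $S$, its probability is at least $\frac\eta4\cdot\frac17\cdot\frac37$. Pass to a subsequence of these $S$ whose values of $k$ differ by at least $3$. The events are then independent, so infinitely many occur almost surely.

On $E_S$, the following hold.

- Every earlier episode has $n_l\le2^k\le n_k/2$. Together they last at most $k\sqrt{\ell_k}$ rounds.
- We have $an_k\ge\gamma n_k\ge(1+\eta)\kappa S$, so Lemma 2 applies at depth $S$ to every segment.
- We have $mS=(1-\gamma)y\ge(1-\gamma-\eta)n_k$, so $\ell_k\Delta_S\le\ell_k^{\gamma+\eta}$.

Given the episode lengths, the failure probability is at most $K\ell_k^{-2}\le K4^{-2^k}$, which is summable. So, almost surely, infinitely many episodes end with total regret at most $\ell_k^{a+\eta+o(1)}$. The elapsed time is then at least $\ell_k$. Letting $\eta\downarrow0$ along a sequence gives $\underline e\le a$.

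**Worst-case exponent.** Let $b=1-ma/(m+1)$, so $b\ge\beta_m$. In an episode of length $\ell=2^n$, take $S=\lfloor an/(m+1)\rfloor$. Then $D(S)\le an$ in every market, and $t\Delta_S\le2^mt\ell^{b-1}\le2^mt^b$ for $t\le\ell$.

By Lemma 2, the first $t$ rounds of the episode have expected regret at most $K(2^{m+1}\lambda^{m+3}t^b+1)$ when $\ell\ge\ell_0$. The shorter episodes cost $O(1)$ in total.

If episode $k\ge2$ starts by time $T$, then $2^{k-1}\le n_{k-1}\le\log_2T$, so $n_k\le16\log_2T$. Thus $O(\ln\ln T)$ episodes start, and $\lambda\le T^{o(1)}$ uniformly over them. Summing gives $T^{b+o(1)}$. ∎

## B Proofs for Lower Bounds in Section 4.2

### B.1 Construction of the Noise Distribution

Segment $i$ has context $(1,u_i)$ and valuation $Z-u_i$. Here $u_i\in[0,0.01]$, and $Z\in[0.4,0.6]$ has survival function $G$. Thus $v^*(1,u)=\mathbb EZ-u$ is linear, and the noise is $Z-\mathbb EZ$.

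A price $p$ offered to segment $i$ has *offset* $z=p+u_i$. It sells with probability $G(z)$ and earns $(z-u_i)G(z)$.

Choose $K$ disjoint nondegenerate closed intervals $J_1<J_2<\cdots$ in $(0.5,0.55)$. Choose a smooth nondecreasing $\varphi:\mathbb R\to[0,0.01]$ that vanishes for $z\le0.5$ and satisfies $\{\varphi=u_i\}=J_i$. For finite $K$, any values $0<u_1<\dots<u_K<0.01$ can be prescribed. For $K=\infty$, let $\varphi'$ be a rapidly convergent sum of smooth bumps, one positive on each gap, and define the $u_i$ accordingly.

For $z>0$, put

$$\tilde G(z)=0.9\exp\Big(-\int_{0.5}^z\frac{dy}{y-\varphi(y)}\Big).$$

For $z\le0.5$, this equals $0.45/z$. For $z\ge0.5$, it lies between $0.441/(z-0.01)$ and $0.45/z$.

Take a smooth nondecreasing function $\chi$ with $\chi(y)\le y$, such that $\chi=0$ on $[0,0.75]$, $\chi(y)=y$ on $[0.8,0.95]$, and $\chi=1$ on $[1.1,\infty)$. Let $G_0=\chi\circ\tilde G$, extended by $1$ to $z\le0$. This is a smooth survival function of a law on $[0.4,0.6]$. On $[0.5,0.55]$ it equals $\tilde G$, lies in $[0.81,0.9]$, and has slope bounded above by a negative constant.

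For $z>u_i$,

$$\frac{d}{dz}\ln\big[(z-u_i)\tilde G(z)\big]=\frac1{z-u_i}-\frac1{z-\varphi(z)}.\tag{3}$$

This is positive to the left of $J_i$, zero on $J_i$, and negative to the right. Since $G_0\le\tilde G$, the revenue of segment $i$ under $G_0$ is maximized exactly on $J_i$. Its maximum is $R_i\ge0.49\cdot0.9>1/3$.

For each $j$, there is $\delta_j>0$ such that

$$(z-u_i)G_0(z)\le R_i-\delta_j\qquad\text{for all }i\ne j\text{ and }z\in J_j.\tag{4}$$

Indeed, for $i>j$, integrate (3) over the gap between $J_j$ and $J_{j+1}$. The result is at least its value for $i=j+1$, which is positive. For $i<j$, use the gap between $J_{j-1}$ and $J_j$ in the same way.

### B.2 Construction of the Towers

Fix a smooth $\Phi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\Phi_I$ be its rescaling to an interval $I$.

A tower in $J_i$ is specified by positive integers $\sigma_0<\sigma_1<\cdots$ such that $2^{-\sigma_0}\le|J_i|$ and

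$$Q_k:=2^{\sigma_k-\sigma_{k-1}-1}\ge2,\qquad\sum_{k\ge1}\sigma_k/Q_k<\infty.\tag{5}$$

Fix an open interval $I_0\subset J_i$ of length $2^{-\sigma_0}$. Given $I_{k-1}$, divide its middle half into $Q_k$ open intervals of length $2^{-\sigma_k}$, and choose $I_k$ uniformly among them. All choices, in all towers, are independent. Set

$$h_k=\eta_i\sigma_k^{-2}2^{-m\sigma_k},\qquad f_i=\sum_{k\ge0}h_k\Phi_{I_k},\qquad G=G_0\Big(1+\sum_if_i\Big).$$

Since $\sum_k\sigma_k^{-2}\le2$, we have $\|f_i\|_{C^m}\le2\eta_i\|\Phi\|_{C^m}$. Choose $0<\eta_i\le\min\{1,\delta_i/4\}$, with $\sum_i\eta_i$ small enough that $G$ is decreasing on $[0.5,0.55]$ for every choice of intervals.

Then $G$ is a survival function satisfying Assumption 1 with a common $L$, and it lies in $[0.8,0.9]$ on $[0.5,0.55]$. The same holds if any bumps are deleted. Also, $\|f_i\|_\infty\le\delta_i/2$.

Call a round *relevant* to tower $i$ if its customer is in segment $i$ or its offset is in $J_i$. We claim that

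$$\text{a relevant round with offset outside }I_k\text{ has regret at least }h_k/3.\tag{6}$$

For segment $i$, the optimal revenue is at least $R_i(1+\sum_{l\le k}h_l)$. An offset in $J_i\setminus I_k$ earns at most $R_i(1+\sum_{l<k}h_l)$. An offset outside $J_i$ earns at most $R_i$, by (4) and $\|f_j\|_\infty\le\delta_j/2$. For any other segment, an offset in $J_i$ loses at least $\delta_i/2\ge h_k$. This proves (6).

### B.3 Information Bounds

**Lemma 4.** Consider markets $0,1,\dots,Q$ with the same context law and with survival functions $G^{(q)}$. Let $I^{(1)},\dots,I^{(Q)}$ be disjoint intervals. Suppose that $G^{(q)}=G^{(0)}$ outside $I^{(q)}$, and that on $I^{(q)}$ both functions lie in $[0.8,0.9]$ and differ by at most $2h$.

Let $\tau$ be a stopping time, almost surely finite in each market, by which at most $N$ offsets have fallen in $\bigcup_qI^{(q)}$. For any events $E_q$ determined by time $\tau$,

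$$\frac1Q\sum_{q=1}^Q|\mathbb P_q(E_q)-\mathbb P_0(E_q)|\le5h\sqrt{N/Q}.$$

*Proof.* Let $N_q$ count the offsets in $I^{(q)}$ up to $\tau$. Each contributes Kullback–Leibler divergence at most $(2h)^2/0.09\le50h^2$, and the other rounds contribute none. Apply the chain rule at $\tau\wedge t$ and let $t\to\infty$. The stopped laws satisfy $D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_q)\le50h^2\,\mathbb E_0N_q$.

Pinsker's inequality bounds the $q$-th summand by $5h\sqrt{\mathbb E_0N_q}$. Jensen's inequality and $\sum_qN_q\le N$ finish the proof. ∎

**Lemma 5.** Fix a policy and a tower $i$. Let $T_i$ count the arrivals of segment $i$ by time $T$. Almost surely, over both the market and the run, every sufficiently large $k$ satisfies

$$\mathrm{Reg}(T)\ge\frac{h_k}{12}\min\{T_i,\ Q_k4^{m\sigma_k}\}\qquad\text{for all }T.$$

*Proof.* Fix $k$ and a power of two $N\le Q_k4^{m\sigma_k}$. Condition on the other towers and on the relative position chosen at every level of tower $i$ except level $k$. This leaves $Q_k$ equally likely markets, with $I_k=I^{(q)}$ in market $q$.

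Obtain market $0$ by deleting the levels $l\ge k$ of tower $i$. Since $\sum_{l\ge k}h_l\le2h_k$, Lemma 4 applies with $h=h_k$.

Let $\tau$ be the time of the $N$-th relevant round. Let $E_q$ be the event that more than half of these $N$ rounds have offset in $I^{(q)}$. The events $E_q$ are disjoint, so

$$\frac1{Q_k}\sum_q\mathbb P_q(E_q)\le\frac1{Q_k}+5h_k\sqrt{N/Q_k}.$$

The sum of the right side over all permitted $N$ is $O(\sigma_k/Q_k+\sigma_k^{-2})$. By (5), this is summable in $k$.

The Borel–Cantelli lemma and (6) now show that, almost surely, $\mathrm{Reg}(\tau)\ge Nh_k/6$ for all large $k$ and all permitted $N$. If $N\le T_i$, then $\tau\le T$. Taking the largest permitted $N\le T_i$ proves the claim, which is trivial when $T_i=0$. ∎

### B.4 Completing the Proof of Theorem 2

First let $K$ be finite. Write $\kappa=\kappa(m,K)$, and let $\theta$ attain the maximum that defines it. Set $s_j=\lceil\theta^{-j}\rceil$ if $\theta<1$, and $s_j=j^2$ if $\theta=1$. In both cases $s_j/s_{j+1}\to\theta$.

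Give tower $i$ the depths $s_j$ with $j\equiv i\pmod K$, omitting finitely many initial terms. The requirements of Section B.2 then hold.

For large $T$, choose $j$ with

$$(\kappa+m)s_j\le\log_2T<(\kappa+m)s_{j+1}.$$

Apply Lemma 5 to the level of depth $s_j$. Its height $h$ and its number of positions $Q$ satisfy $\log_2h=-ms_j-o(s_j)$ and $\log_2Q=s_j-s_{j-K}-1$. By the strong law of large numbers, $\log_2T_i=\log_2T-O(1)$. Hence

$$\log_2(hT_i)=\log_2T-ms_j-o(s_j)\ge(\gamma_{m,K}-o(1))\log_2T,$$

and

$$\log_2(hQ4^{ms_j})=(m+1)s_j-s_{j-K}-o(s_j)=(\kappa-o(1))s_{j+1}\ge(\gamma_{m,K}-o(1))\log_2T .$$

So $\underline e\ge\gamma_{m,K}$ almost surely under the joint law. Fubini's theorem gives the statement for almost every market.

For $K=\infty$, partition the segments into blocks of sizes $1,2,3,\dots$. In the block of size $K'$, use the depths just described for $K'$ segments. Lemma 5 holds for all towers simultaneously. Therefore $\underline e\ge\sup_{K'}\gamma_{m,K'}=\beta_m$. ∎

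## C Proofs for Section 5

### C.1 Proof of Theorem 3

Build $G_0$ as in Section B.1 with $\varphi\equiv0$, and use one segment with $u=0$. Then $pG_0(p)\le0.45$, with equality on $[0.5,0.55]$.

Let $f(p)=e^{-1/(p-0.5)}$ for $p>0.5$, and $f(p)=0$ otherwise. The fixed market has the smooth survival function $G^{(0)}=G_0(1-f)$. Its optimal revenue is $0.45$.

Fix $\zeta\in(0,1-b)$ and a large $T$. Put $s=\lceil(1-b-\zeta)\ln T\rceil$ and $h=e^{-s}$. On the interval $0.5+[\frac1{s+1},\frac1s]$ we have $h/e\le f\le h$. Pack this interval with $Q=h^{-1/m}T^{-o(1)}$ disjoint open intervals $I^{(q)}$ of length $(sh)^{1/m}$, and define

$$G^{(q)}=G_0\,(1-f+2h\Phi_{I^{(q)}}).$$

The perturbation has $C^m$ norm $O(1/s)$. For large $T$, these are therefore survival functions in one class $\mathcal M(m,1,L)$, and they satisfy the hypotheses of Lemma 4.

Let $N=\lceil T^{-\zeta}Q/h^2\rceil$. Let $E$ be the event that fewer than $N$ of the first $T$ prices lie in $\bigcup_qI^{(q)}$. Let $E_q\subset E$ be the event that, in addition, at most $T/2$ of these prices lie in $I^{(q)}$. Each $E_q$ is determined by the earlier of time $T$ and the $N$-th visit to the union.

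In market $q$, every price outside $I^{(q)}$ loses at least $0.45h$. The worst-case guarantee and Markov's inequality give $\mathbb P_q(E_q)\le T^{-\zeta+o(1)}$, uniformly in $q$. On $E$, at most one of the events $E_q$ fails. By Lemma 4,

$$\mathbb P_0(E)\le\frac1Q+T^{-\zeta+o(1)}+5h\sqrt{N/Q}.$$

The right side is polynomially small in $T$. Almost surely, then, $E$ fails at all large dyadic $T$. At these horizons,

$$\mathrm{Reg}(T)\ge0.45Nh/e\ge T^{\frac{m+1}{m}(1-b-\zeta)-\zeta-o(1)}.$$

Monotonicity of regret extends this to all large $T$. Let $\zeta\downarrow0$ along a sequence. ∎

### C.2 Proof of Corollary 1

Necessity follows from Theorems 2 and 3. The stated maximum lies in $[\gamma_{m,K},\beta_m]$. Using it as the parameter in Theorem 1 proves sufficiency. ∎

### C.3 Proof of Corollary 2

Modify each episode of Algorithm 2 as follows.

1. Draw a pair $(m',K')$ independently from a fixed law with full support on pairs of positive integers.
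2. Post uniform prices for the first $\lceil\sqrt\ell\rceil$ rounds, and call the oracle with $\delta=1/2$.
3. Put each later context $x$ into the first group whose founding context $x'$ satisfies $|\hat v(x)-\hat v(x')|\le1/n$. If there is none, let $x$ found a new group.
4. Run one copy of Algorithm 1 per group, with smoothness $m'$ and $a=\gamma_{m',K'}$.

For large $\ell$, distinct values of $v^*$ differ by more than $2/n$, and a successful oracle call has error at most $1/(2n)$. The groups are then exactly the level sets of $v^*$, so Lemma 2 applies to each of them.

In Section A.4, intersect $E_S$ with the event that episode $k$ draws $(m,K)$ and that its oracle call succeeds. These events remain independent along the chosen subsequence, and their probabilities remain bounded below. The uniform prices add only $O(\sqrt{\ell_k})$ regret. The rest of that proof is unchanged. ∎

### C.4 Proof of Corollary 3

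Theorem 2 gives a market on which $\mathbb P(\mathrm{Reg}(T)\ge T^{\gamma_{m,K}-\eta})\to1$ for every $\eta>0$. This proves the lower bound.

For the upper bound, let $a=\bar\gamma_{m,K}$ and $\nu=(1-a)m$. Run Algorithm 1 for each segment in deterministic episodes of lengths $2^n$, for $n=1,2,\dots$. Fix a small $\eta>0$. By Lemma 3, infinitely many depths $H$ satisfy

$$\nu r+\min(r,M_i(H))-M_i(r)\le\Big(\frac{a^2m}{1-a}+\eta\Big)H\qquad\text{for all }i\text{ and }r\le H.$$

Put $N=\lceil mH/(1-a)\rceil$, so $N\ge H$. Since $M_i$ is nondecreasing and $m=\nu+am$,

$$D_i(S)\le amS+(a^2+\eta)N\qquad\text{for all }S\le H.$$

The episodes with $n\le(a+2\eta)N$ have total length $O(2^{(a+2\eta)N})$. For each remaining episode with $n\le N$, take

$$S=\big\lfloor(n-(a+2\eta)N)/m\big\rfloor .$$

For large $H$ we have $S\le H$. Since $a\ge1/2$, we also have $D_i(S)\le an$. Lemma 2 bounds the expected regret of this episode by $2^{(a+2\eta+o(1))N}$.

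The first $2^N$ rounds lie in episodes with $n\le N$. Hence $\mathbb E\,\mathrm{Reg}(2^N)\le2^{(a+2\eta+o(1))N}$ for infinitely many $N$. Let $\eta\downarrow0$.

Finally, at $a=\beta_m$,

$$\frac{a^2m}{1-a}=(1-a)m+1>\kappa\big((1-a)m,K\big).$$

By continuity, $\bar\gamma_{m,K}<\beta_m$. ∎
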